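\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Kf}{\mathit{Kf}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Logm}{\mathrm{Log}^{-}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LKVF}{\mathbb{LKVF}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{When Do Two Finite Function Domains Have\\ the Same Logic of Functional Dependency?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ding's epistemic logic of functional dependency, an agent knows a dependency when one function from a fixed function domain explains it in all her epistemic possibilities. We ask how much of the domain can be recovered from its logic. Suppose that two domains on finite sets of values have the same validities without the knowing-value operator, and that one of them contains a Taylor operation. We prove that their idempotent parts are then subpowers of each other, and so are isomorphic as abstract clones. This yields an exact criterion for the equality of these logics in two classes: finite idempotent Taylor domains, and finite domains that contain the operations of a group and either fix its zero or contain all constants. The criterion is decidable for finitely generated domains. It also follows that three values already give continuum many logics. Counterexamples show that neither finiteness nor the Taylor assumption can be dropped.
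\end{abstract}

\section{Introduction}

Logics of knowing a value \cite{Plaza,WF} lead naturally to logics of knowing how one value depends on others. In most of them, as in database theory \cite{Armstrong} and dependence logic \cite{Vaananen}, dependency means functionality: possibilities that agree on the inputs agree on the output \cite{Baltag,EGW,BvB}. Ding \cite{Ding} proposed a more demanding reading. His formula $\Kf(C,d)$ says that a single function, taken from a \emph{function domain} $\F$, computes $d$ from $C$ in every epistemic possibility. The domain records which functions the agent accepts as explanations. Ding axiomatized the logics of three domains: all functions, the projections alone, and an intermediate domain designed to validate only his base system $\LKVF$.

These examples leave open how the logic depends on the domain in general. Do the logics form a short list, each shared by many unrelated domains? Or do the laws of knowing a dependency reveal which functions the agent accepts?

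The language gives little reason to expect the second answer. It has no function symbols and no names for values. It cannot say which function witnesses a dependency, or that two dependencies have the same witness. Still, it sees something. Take four variables, and say that any two explain the others while no single one explains another. This is satisfiable with linear functions over the three-element field, using $x$, $y$, $x+y$ and $x-y$. It is not satisfiable with linear functions over the two-element field.

We show that for finite domains the logic sees a great deal. An operation is \emph{idempotent} if $f(x,\dots,x)=x$. A domain is \emph{Taylor} if its idempotent operations satisfy some system of identities that projections cannot satisfy. It suffices to contain a semilattice operation, a majority operation, or the operations of a group. So all functions, monotone functions on a lattice, linear or polynomial functions over a ring, and word maps of a group are examples. Our main result, Theorem~\ref{main}, is this:

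\begin{quote}
If two finite function domains have the same $\Kv$-free validities and one of them is Taylor, then the idempotent part of each is a subpower of the idempotent part of the other.
\end{quote}

Here a subpower is obtained by coding values as tuples and applying functions coordinatewise. In particular, the logic of a finite Taylor domain determines all identities among its idempotent operations. For finite idempotent Taylor domains the converse holds too, so we obtain a classification of their $\Kv$-free logics (Theorem~\ref{idem}). We obtain another for finite domains over a group that fix zero or contain all constants (Theorem~\ref{group}). With $\Kv$, a finite, subdirectly irreducible, idempotent Taylor domain is determined among all idempotent domains up to a renaming of values (Theorem~\ref{categorical}).

The closest earlier results are algebraic. For vector spaces, recovering the operations from the relation ``lies in the span of'' is the fundamental theorem of projective geometry. Connections between linear dependence and dependence logics are discussed in \cite{BvB,GV}. For finite groups, the corresponding question is what the subgroup lattices of direct powers determine. Results of Baer \cite{Baer} and Suzuki \cite{Suzuki} answer it for abelian and for simple groups. Kearnes and Szendrei \cite{KS} showed that nonisomorphic groups can have identical subgroups in all finite powers, and hence the same word maps. Our theorem needs neither a geometry nor a group. Applied to groups, it shows that these lattices determine the word maps up to mutual subpowers (Corollary~\ref{lattices}). The proof combines the Hales--Jewett theorem \cite{HJ} with the cyclic operations of Barto and Kozik \cite{BK}. The idea of regularizing an arbitrary map by a Ramsey theorem is familiar from the canonical functions of Bodirsky and Pinsker \cite{BP}.

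Section~2 turns the comparison of logics into a question about maps between powers. Section~3 proves the main theorem, and Sections~4 and~5 derive the two classifications. Section~6 gives the counterexamples, among them a natural domain on countably many values whose validities are exactly the theorems of $\LKVF$. Section~7 discusses what remains open.

\section{Preliminaries}

\subsection{Syntax and Semantics}

We use the single-agent setting of \cite{Ding}, with countably infinite sets $\mathbf P$ of propositional letters and $\mathbf Q$ of variables. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Syntax]
Formulas are given by
\[
\phi::=\top\mid p\mid \Kv(d)\mid \Kf(C,d)\mid(\phi\land\phi)\mid\lnot\phi\mid K\phi,
\]
where $p\in\mathbf P$, $d\in\mathbf Q$, and $C$ is a finite, possibly empty, subset of $\mathbf Q$.
\end{definition}

A \emph{function domain} on a set $G$ of at least two values is a set $\F$ of finitary operations on $G$ that contains the projections and is closed under composition. In other words it is a clone, which is the soundness condition of \cite{Ding}. Nullary operations are allowed, and each brings with it the corresponding constant operations of all arities. We write $\F^{(k)}$ for the $k$-ary part, and call $\F$ \emph{finite} when $G$ is finite. Throughout, $\F$ is a domain on $G$ and $\F'$ is a domain on $G'$.

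Operations act coordinatewise on each power $G^X$. For $Z\subseteq G^X$, let $\gen Z$ be the set of all results of applying an operation of $\F$ to members of $Z$.

\begin{definition}[Semantics]
A model over $\F$ is a triple $\langle W,U,V\rangle$ with $W\neq\emptyset$, $U:W\times\mathbf P\to\{0,1\}$ and $V:W\times\mathbf Q\to G$. The \emph{column} of a variable $d$ is $\hat d=V(\cdot,d)\in G^W$. Letters are evaluated by $U$, the connectives are classical, and at any world:
\[
\begin{array}{lcl}
K\phi\text{ is true}&\Leftrightarrow&\phi\text{ is true at all worlds},\\
\Kv(d)\text{ is true}&\Leftrightarrow&\hat d\text{ is constant},\\
\Kf(C,d)\text{ is true}&\Leftrightarrow&\hat d\in\gen{\{\hat c\mid c\in C\}}.
\end{array}
\]
$\Log(\F)$ is the set of formulas valid over $\F$, and $\Logm(\F)$ is the set of those without $\Kv$.
\end{definition}

The clause for $\Kf$ agrees with Ding's, since a clone is closed under permuting, identifying and adding arguments.

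\subsection{Comparing Function Domains}

\begin{definition}
Let $X$ and $Y$ be nonempty. A map $\Phi:G^X\to G'^Y$ is a \emph{simulation} if for all $z\in G^X$ and $Z\subseteq G^X$,
\[
z\in\gen Z\quad\Leftrightarrow\quad\Phi(z)\in\gen{\Phi(Z)},
\]
where the left side uses $\F$ and the right side uses $\F'$.
\end{definition}

A simulation need not be injective or commute with any operation.

\begin{proposition}\label{sim}
Let $\F$ be finite. Then $\Logm(\F')\subseteq\Logm(\F)$ if and only if for every finite nonempty $X$ there is a simulation from $G^X$ into some $G'^Y$.
\end{proposition}

\begin{proof}
Assume the inclusion. Take a variable $d_z$ for each $z\in G^X$. For each $z$ and $Z$, take the atom $\Kf(\{d_y\mid y\in Z\},d_z)$ if $z\in\gen Z$, and its negation otherwise. The conjunction of these formulas is satisfied over $\F$ with $X$ as the set of worlds. So it is satisfied in a model over $\F'$. Let $\Phi(z)$ be the column of $d_z$ in that model.

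Conversely, let a $\Kv$-free formula $\psi$ be satisfied in $\langle W,U,V\rangle$ over $\F$. Let $X$ be the finite set of assignments to the variables of $\psi$ that occur in the model. Each of these variables $d$ gives an element $\tilde d\in G^X$, and these elements have the same dependencies as the columns $\hat d$. Given a simulation $\Phi:G^X\to G'^Y$, define a model on $W\times Y$ by
\[
U'((w,y),p)=U(w,p),\qquad V'((w,y),d)=\Phi(\tilde d)(y),
\]
with arbitrary values for the other variables. The $\Kf$-atoms of $\psi$ keep their truth values. By induction, each subformula of $\psi$ holds at $(w,y)$ exactly when it holds at $w$.
\end{proof}

There is one evident way to change a domain without changing its dependencies.

\begin{definition}
Let $h:G\to G'^m$ be injective, with $m$ finite. If $f\in\F'$ preserves the set $h(G)$, it induces an operation $f^h$ on $G$ by
\[
h(f^h(a_1,\dots,a_k))=f(h(a_1),\dots,h(a_k)).
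\]
We call $\F$ a \emph{subpower} of $\F'$ with exponent $m$, written $\F\preceq\F'$, if for some such $h$ every $f\in\F'$ preserves $h(G)$ and $\F=\{f^h\mid f\in\F'\}$. We write $\F\equiv\F'$ if $\F\preceq\F'$ and $\F'\preceq\F$. We write $\F\cong\F'$ if $\F\preceq\F'$ by a bijection $h:G\to G'$.
\end{definition}

For example, the linear functions on a field and on a plane over that field are related by $\equiv$. The map $f\mapsto f^h$ preserves projections and composition. If $\F\equiv\F'$ are finite, then $|\F^{(k)}|=|\F'^{(k)}|$ for all $k$, so this map is bijective. It is then an isomorphism of abstract clones.

\begin{proposition}\label{easy}
If $\F$ and $\F'$ are finite and $\F\equiv\F'$, then $\Logm(\F)=\Logm(\F')$.
\end{proposition}

\begin{proof}
If $h$ witnesses $\F\preceq\F'$, then $z\mapsto h\circ z$ is a simulation $G^X\to G'^{X\times[m]}$. Apply Proposition~\ref{sim} in both directions.
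\end{proof}

The \emph{diagonal} of an operation $f$ of positive arity is the map $x\mapsto f(x,\dots,x)$. The operations of $\F$ whose diagonal is the identity form a domain $\Id(\F)$, the \emph{idempotent part} of $\F$. We call $\F$ \emph{idempotent} if $\F=\Id(\F)$.

\begin{definition}[\cite{Taylor}]
A \emph{Taylor operation} is an idempotent operation $t$ that, for each argument place $i$, satisfies an identity $t(\dots)=t(\dots)$ in two variables $x,y$, with $x$ in place $i$ on the left and $y$ in place $i$ on the right. A domain is \emph{Taylor} if it contains such an operation.
\end{definition}

The main proof uses two published results.

\begin{fact}[Barto and Kozik {\cite[Theorem 4.1]{BK}}]\label{cyclic}
If $\F$ is finite and Taylor, then for every prime $p>|G|$ it contains an idempotent $p$-ary operation $\kappa$ with $\kappa(x_1,x_2,\dots,x_p)=\kappa(x_2,\dots,x_p,x_1)$.
\end{fact}

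For a tuple $z$ and a set $R$ of its coordinates, let $z[R/s]$ be the result of overwriting all coordinates in $R$ by $s$. The following is the Hales--Jewett theorem for the alphabet $S^n$.

\begin{fact}[Hales and Jewett \cite{HJ}]\label{hj}
For every finite set $S$ and all $n,r\geq1$ there is an $L$ with the following property. For every coloring of $(S^L)^n$ with $r$ colors, there are a nonempty $R\subseteq[L]$ and $o_1,\dots,o_n\in S^L$ such that the tuples
\[
(o_1[R/s_1],\dots,o_n[R/s_n]),\qquad s_1,\dots,s_n\in S,
\]
all have the same color.
\end{fact}

\section{Taylor Function Domains}

Throughout this section, $\F$ and $\F'$ are finite, $\Logm(\F)=\Logm(\F')$, and $\F$ is Taylor. By Proposition~\ref{sim}, simulations exist in both directions.

We want to extract from them a map that commutes with operations. If $z=f(z_1,\dots,z_k)$, then $\Phi(z)$ is obtained from the $\Phi(z_i)$ by some operation of $\F'$, but that operation depends on the $z_i$. The Hales--Jewett theorem makes it constant along a family of inputs, at the price of coding values by a different map in each argument place. The pigeonhole principle would make these maps equal if they took values in a bounded power of $G'$. We therefore first show that boundedly many coordinates can tell the values apart, whatever the rest of the input is. This is the step that uses the Taylor assumption.

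\begin{proposition}[Uniform separation]\label{sep}
For every finite nonempty $X$ there are a finite set $X'$, a map $e:G^X\to G^{X'}$ and a simulation $\Phi:G^{X'}\to G'^Y$ such that:
\begin{enumerate}
\item each coordinate of $e(z)$ is either a constant or a copy of a fixed coordinate of $z$, and every coordinate of $z$ is copied at least once;
\item for every nonempty $R\subseteq X$ and all $a\neq b$ in $G$, there is a $w\in Y$ such that
\[
\Phi\bigl(e(z[R/a])\bigr)(w)\neq\Phi\bigl(e(z[R/b])\bigr)(w)\qquad\text{for all }z\in G^X.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $S=G^X$, and take $\kappa$ from Fact~\ref{cyclic} with arity $p>|S|$. Let $M$ be the length given by Fact~\ref{hj} for $S$, for $n=p$, and for $|\F'^{(p)}|$ colors. Put $X'=G\sqcup([M]\times X)$, so that $G^{X'}=G^G\times S^M$. Take a simulation $\Phi:G^{X'}\to G'^Y$, and let $\iota\in G^G$ be the identity map.

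Since $\kappa$ is idempotent, it sends $(\iota,y_1),\dots,(\iota,y_p)$ to $(\iota,\kappa(y_1,\dots,y_p))$. So we can color each $(y_1,\dots,y_p)\in(S^M)^p$ by an operation $\kappa'\in\F'^{(p)}$ with
\[
\Phi(\iota,\kappa(y_1,\dots,y_p))=\kappa'(\Phi(\iota,y_1),\dots,\Phi(\iota,y_p)).
\]
Fact~\ref{hj} gives a nonempty $R_0\subseteq[M]$, tuples $o_1,\dots,o_p$ and a single color $\kappa'$. Put $o_0=\kappa(o_1,\dots,o_p)$. For $0\leq j\leq p$ and $z\in S$, define
\[
e_j(z)=(\iota,o_j[R_0/z]),\qquad \chi_j=\Phi\circ e_j.
\]
Then for all $z_1,\dots,z_p\in S$,
\begin{equation}\label{eq:kappa}
\chi_0(\kappa(z_1,\dots,z_p))=\kappa'(\chi_1(z_1),\dots,\chi_p(z_p)).
\end{equation}
The map $\chi_0$ is injective. Indeed, if $\chi_0(z)=\chi_0(z')$, then $e_0(z')=u(e_0(z))$ for a unary $u\in\F$, because $\Phi$ is a simulation. The block $\iota$ forces $u$ to be the identity, so $z=z'$.

Let $e=e_1$, which satisfies the first condition. For the second, fix $R$, $a$ and $b$. Choose a list $z_1,\dots,z_p$ in which every element of $S$ occurs, and put $z_0=\kappa(z_1,\dots,z_p)$. Choose $w$ at which $\chi_0(z_0[R/a])$ and $\chi_0(z_0[R/b])$ differ. Define $g$ on $\{a,b\}^p$ by
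\[
g(a_1,\dots,a_p)=\chi_0\bigl(z_0[R/\kappa(a_1,\dots,a_p)]\bigr)(w).
\]
We have $g(a,\dots,a)\neq g(b,\dots,b)$, so $g$ depends on some argument. As $g$ is invariant under cyclic shifts, it depends on its first argument.

Now let $z\in S$ be arbitrary. Some cyclic shift $z'_1,\dots,z'_p$ of our list has $z'_1=z$, and $\kappa$ sends this shifted list to the same $z_0$. Applying \eqref{eq:kappa} to the elements $z'_j[R/a_j]$ gives
\[
g(a_1,\dots,a_p)=\kappa'\bigl(\chi_1(z'_1[R/a_1])(w),\dots,\chi_p(z'_p[R/a_p])(w)\bigr).
\]
If $\chi_1(z[R/a])(w)=\chi_1(z[R/b])(w)$, the right side does not depend on $a_1$, a contradiction. So the same $w$ works for every $z$.
\end{proof}

A second difficulty is that dependencies do not distinguish two columns that generate each other, such as a vector and a nonzero multiple of it. For $k\geq1$ and $f,g\in\F^{(k)}$, write $f\approx g$ if $f=u\circ g$ and $g=v\circ f$ for some unary $u,v\in\F$. We use the same notation in $\F'$. Call a tuple $\bar y=(y_1,\dots,y_k)$ of elements of $G^X$ \emph{free} if every element of $G^k$ occurs as $(y_1(x),\dots,y_k(x))$ for some $x\in X$. For free $\bar y$, we have $f\approx g$ exactly when $f(\bar y)$ and $g(\bar y)$ generate each other.

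\begin{proposition}\label{count}
Let $\Phi:G^X\to G'^Y$ be a simulation and $\bar y$ a free $k$-tuple. Let $f\mapsto f^\sharp$ be any map $\F^{(k)}\to\F'^{(k)}$ such that $\Phi(f(\bar y))=f^\sharp(\Phi(y_1),\dots,\Phi(y_k))$. Then:
\begin{enumerate}
\item every $s\in\F'^{(k)}$ satisfies $s\approx f^\sharp$ for some $f$;
\item $f\approx g$ if and only if $f^\sharp\approx g^\sharp$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $f^\sharp\approx g^\sharp$, then $\Phi(f(\bar y))$ and $\Phi(g(\bar y))$ generate each other. So do $f(\bar y)$ and $g(\bar y)$, and thus $f\approx g$. Hence $\F'^{(k)}$ has at least as many $\approx$-classes as $\F^{(k)}$. The same argument applies to a simulation in the other direction, with the $k$ projections in $G'^{G'^k}$ as a free tuple. So the two finite numbers of classes are equal.

Choose representatives $f_1,\dots,f_l$ of the classes of $\F^{(k)}$. The $f_i^\sharp$ are pairwise inequivalent, so they represent all classes of $\F'^{(k)}$. This proves the first part. Finally, suppose $f\approx g$, and choose $i,j$ with $f^\sharp\approx f_i^\sharp$ and $g^\sharp\approx f_j^\sharp$. Then $f_i\approx f\approx g\approx f_j$, so $i=j$ and $f^\sharp\approx g^\sharp$.
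\end{proof}

We can now match the idempotent operations of any given arity.

\begin{lemma}\label{arity}
Let $m=\binom{|G|}{2}$. For every $k\geq1$ there is an injection $h:G\to G'^m$ such that every $s\in\Id(\F')^{(k)}$ preserves $h(G)$, and $s\mapsto s^h$ is a bijection from $\Id(\F')^{(k)}$ onto $\Id(\F)^{(k)}$.
\end{lemma}

\begin{proof}
\emph{Construction of $h$.} Put $n=(k-1)|G'|^{m|G|}+1$. A color will be a choice, for each $j\in\{1,k\}$ and each $\sigma\in[n]^j$, of a map $f\mapsto f^\sigma$ from $\F^{(j)}$ to $\F'^{(j)}$. There are finitely many colors. Let $L$ be given by Fact~\ref{hj} for $S=G$, this $n$, and this number of colors. Apply Proposition~\ref{sep} to $X=G^n\sqcup[L]$ to get $e$ and $\Phi$. Let $x_i\in G^{G^n}$ be the $i$th projection.

Given $(z_1,\dots,z_n)\in(G^L)^n$, put $y_i=e(x_i,z_i)$. Since $\Phi$ is a simulation, we can give this tuple a color such that
\[
\Phi(f(y_{\sigma_1},\dots,y_{\sigma_j}))=f^\sigma(\Phi(y_{\sigma_1}),\dots,\Phi(y_{\sigma_j}))
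\]
for all $j$, $\sigma$ and $f$. Fact~\ref{hj} gives a nonempty $R\subseteq[L]$, tuples $o_1,\dots,o_n$, and a single color. Write
\[
y_i(a)=e(x_i,o_i[R/a])\qquad(a\in G).
\]
For each of the $m$ pairs of distinct values, take the coordinate $w$ that Proposition~\ref{sep} supplies for this $R$. Let $\pi:G'^Y\to G'^m$ read these coordinates. Then
\begin{equation}\label{eq:inj}
a\mapsto\pi\Phi(e(z[R/a]))\quad\text{is injective for every }z\in G^X.
\end{equation}
In particular, the $n$ maps $a\mapsto\pi\Phi(y_i(a))$ are injections $G\to G'^m$. By the choice of $n$, some $k$ of them coincide. Renumber so that these have indices $1,\dots,k$, and call the common map $h$.

For $j\in\{1,k\}$ and $f\in\F^{(j)}$, write $f^\sharp$ for $f^{(1,\dots,j)}$. For all $a_1,\dots,a_j\in G$ we have
\[
\Phi\bigl(f(y_1(a_1),\dots,y_j(a_j))\bigr)=f^\sharp\bigl(\Phi(y_1(a_1)),\dots,\Phi(y_j(a_j))\bigr).
\]
The tuple $(y_1(a_1),\dots,y_j(a_j))$ is free, because $e$ copies all coordinates of the distinct projections $x_1,\dots,x_j$. So Proposition~\ref{count} applies to $f\mapsto f^\sharp$. Applying $\pi$, we also get
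\begin{equation}\label{eq:sharp}
\pi\Phi\bigl(f(y_1(a_1),\dots,y_j(a_j))\bigr)=f^\sharp(h(a_1),\dots,h(a_j)).
\end{equation}

\emph{Claim. Let $j\in\{1,k\}$ and $s\in\F'^{(j)}$. If $a\mapsto s(h(a),\dots,h(a))$ is injective, then $s\approx t^\sharp$ for some idempotent $t\in\F^{(j)}$.}

By Proposition~\ref{count}, $s\approx f^\sharp$ for some $f$. Let $u$ be the diagonal of $f$, and suppose $u(a)=u(b)$. At a coordinate that $e$ copies from $R$, all $y_i(a)$ have value $a$ and all $y_i(b)$ have value $b$. At any other coordinate, $y_i(a)$ and $y_i(b)$ agree. Hence
\[
f(y_1(a),\dots,y_j(a))=f(y_1(b),\dots,y_j(b)).
\]
By \eqref{eq:sharp}, $f^\sharp$ takes the same value on $(h(a),\dots,h(a))$ and on $(h(b),\dots,h(b))$. So does $s$, and thus $a=b$. Therefore $u$ is a permutation. Its inverse is a power of $u$ and so lies in $\F$. Now $t=u^{-1}\circ f$ is idempotent and $t\approx f$, which gives $t^\sharp\approx f^\sharp\approx s$. This proves the claim.

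For $j=1$, the claim says that every unary $v\in\F'$ that is injective on $h(G)$ satisfies $v\approx(\mathrm{id}_G)^\sharp$. One such operation is $\mathrm{id}_{G'}$. So every such $v$ satisfies $v\approx\mathrm{id}_{G'}$, and we conclude:
\begin{equation}\label{eq:perm}
\text{a unary $v\in\F'$ that is injective on $h(G)$ is a permutation of $G'$.}
\end{equation}

\emph{Every idempotent operation of $\F^{(k)}$ is induced.} Let $t\in\Id(\F)^{(k)}$, and put $z=t((x_1,o_1),\dots,(x_k,o_k))\in G^X$. By the first condition of Proposition~\ref{sep}, $e$ commutes with idempotent operations. So
\[
t(y_1(a_1),\dots,y_k(a_k))=e\bigl(z[R/t(a_1,\dots,a_k)]\bigr).
\]
The map $h_t(a)=\pi\Phi(e(z[R/a]))$ is injective by \eqref{eq:inj}, and \eqref{eq:sharp} becomes
\[
t^\sharp(h(a_1),\dots,h(a_k))=h_t(t(a_1,\dots,a_k)).
\]
Let $v$ be the diagonal of $t^\sharp$. Taking all $a_i$ equal gives $v\circ h=h_t$. By \eqref{eq:perm}, $v$ is a permutation of $G'$. Thus $t^*=v^{-1}\circ t^\sharp$ lies in $\Id(\F')$, and
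\[
t^*(h(a_1),\dots,h(a_k))=h(t(a_1,\dots,a_k)).
\]
So $t^*$ preserves $h(G)$ and $(t^*)^h=t$.

\emph{Every idempotent operation of $\F'^{(k)}$ has the form $t^*$.} Let $s\in\Id(\F')^{(k)}$. Since $h$ is injective, the claim gives an idempotent $t$ with $s\approx t^\sharp\approx t^*$. Write $s=v'\circ t^*$ with $v'$ unary. Comparing diagonals shows that $v'$ is the identity, so $s=t^*$. Hence $s\mapsto s^h$ and $t\mapsto t^*$ are mutually inverse.
\end{proof}

\begin{theorem}\label{main}
Let $\F$ and $\F'$ be finite function domains with $\Logm(\F)=\Logm(\F')$, and let $\F$ be Taylor. Then $\F'$ is Taylor and
\[
\Id(\F)\equiv\Id(\F').
\]
The exponent can be taken to be $\binom{|G|}{2}$ for $\Id(\F)\preceq\Id(\F')$, and $\binom{|G'|}{2}$ for the converse.
\end{theorem}

\begin{proof}
There are finitely many maps $G\to G'^m$, so one $h$ satisfies Lemma~\ref{arity} for infinitely many $k$. If $h$ works for $k$, it works for each $1\leq j<k$. Preservation of $h(G)$, membership of $s^h$ in $\Id(\F)$, and injectivity follow by adding dummy arguments. For surjectivity, add dummy arguments to $t\in\Id(\F)^{(j)}$, take the $k$-ary operation that induces it, and identify the extra arguments with the first.

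Thus $\Id(\F)\preceq\Id(\F')$, and $s\mapsto s^h$ is an isomorphism of abstract clones. The preimage of a Taylor operation satisfies the same identities, so $\F'$ is Taylor. We may therefore exchange the roles of $\F$ and $\F'$.
\end{proof}

\section{Idempotent Function Domains}

In an idempotent domain, every acceptable explanation respects unanimity: if all its inputs have one value, so does its output. For these domains, Theorem~\ref{main} and Proposition~\ref{easy} give a classification at once.

\begin{theorem}\label{idem}
Let $\F$ and $\F'$ be finite and idempotent, with $\F$ Taylor. Then $\Logm(\F)=\Logm(\F')$ if and only if $\F\equiv\F'$.
\end{theorem}

The operator $\Kv$ adds the ability to count values, which can remove the remaining ambiguity. A \emph{congruence} of $\F$ is an equivalence relation on $G$ preserved by all its operations. The domain is \emph{subdirectly irreducible} if some pair of distinct values is identified by every congruence other than equality. This holds, for example, if the only congruences are equality and $G^2$.

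\begin{proposition}\label{si}
If $\F$ is finite and subdirectly irreducible, $\F\preceq\F'$, and $|G|=|G'|$, then $\F\cong\F'$.
\end{proposition}

\begin{proof}
Let $h=(h_1,\dots,h_m)$ witness $\F\preceq\F'$. The kernels of the $h_i$ are congruences of $\F$, and their intersection is equality. So some $h_i$ is injective, hence bijective. We have $f^{h_i}=f^h$ for all $f\in\F'$.
\end{proof}

\begin{theorem}\label{categorical}
Let $\F$ be finite, idempotent, Taylor and subdirectly irreducible. Let $\F'$ be an idempotent domain on a set of any size. Then $\Log(\F)=\Log(\F')$ if and only if $\F\cong\F'$.
\end{theorem}

\begin{proof}
Renaming values does not change the logic. Conversely, in an idempotent domain $\Kf(\{c\},d)$ says that $\hat c=\hat d$. So
\[
\bigwedge_{i\leq n}\Kv(d_i)\land\bigwedge_{i<j\leq n}\lnot\Kf(\{d_i\},d_j)
\]
is satisfiable exactly when there are at least $n$ values. Equal logics therefore give $|G|=|G'|$. Apply Theorem~\ref{idem} and Proposition~\ref{si}.
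\end{proof}

On two values there are only countably many clones \cite{Post}, and so only countably many logics. On three values, a variant of the construction of Yanov and Muchnik \cite{YM} gives continuum many domains to which the main theorem applies.

\begin{corollary}\label{continuum}
Idempotent Taylor domains on $\{0,1,2\}$ have continuum many distinct $\Kv$-free logics. In particular, some of these logics are not recursively axiomatizable.
\end{corollary}

\begin{proof}
For odd $n\geq5$, let $S_n\subseteq\{1,2\}^n$ consist of the tuples that have exactly two entries $2$, in cyclically adjacent places. Let $T_n$ consist of $S_n$ and all $n$-tuples containing $0$. Define $f_n$ to be $x$ on $(x,\dots,x)$, to be $1$ on $S_n$, and to be $0$ elsewhere. Let $x\wedge y$ be $x$ if $x=y$ and $0$ otherwise. The operation $\wedge$ is Taylor and preserves every $T_l$.

We claim that for odd $n,l\geq5$, $f_n$ preserves $T_l$ exactly when $l\neq n$. The members of $S_n$ in cyclic order form the columns of a matrix whose rows lie in $S_n$. Applying $f_n$ to the rows gives $(1,\dots,1)\notin T_n$.

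Now let $l\neq n$, and take an $l\times n$ matrix with columns in $T_l$ on which $f_n$ returns no $0$. All columns then lie in $S_l$, and each row has $0$, $2$ or $n$ entries equal to $2$. If some row has $n$ of them, its two cyclic neighbors together have $n$. As $n$ is odd, one neighbor has all $n$. So the columns are equal, and the output is that column. Otherwise, view the columns as a multiset of $n$ edges of the $l$-cycle in which each vertex has degree $0$ or $2$. As $n$ is odd, some edge has multiplicity one. Then so do its neighbors, and hence all edges. This gives $n=l$, which was excluded. The claim follows.

For each set $A$ of odd numbers at least $5$, take the domain generated by $\wedge$ and the $f_n$ with $n\in A$. By the claim, it contains $f_n$ exactly when $n\in A$, so these domains are distinct. By Theorem~\ref{main}, any idempotent domain on three values with the same $\Kv$-free logic as one of them is induced from it by a map $\{0,1,2\}\to\{0,1,2\}^3$. So only finitely many of them share any one logic.
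\end{proof}

\section{Function Domains over a Group}

Linear functions, polynomial functions and word maps are not in general idempotent. But in the presence of a group operation, translations reduce their logics to their idempotent parts.

\begin{definition}
A \emph{group domain} is a function domain containing the operations $+$, $-$, $0$ of a given group on $G$, which need not be commutative. It is \emph{pointed} if $f(0,\dots,0)=0$ for all $f\in\F$. It \emph{has constants} if it contains every nullary operation.
\end{definition}

Group domains are Taylor, because they contain $x-y+z$. The linear functions on a module and the word maps of a group are pointed. The polynomial functions over a ring have constants.

\begin{proposition}\label{pointed}
If $\F$ and $\F'$ are finite pointed group domains and $\Id(\F)\equiv\Id(\F')$, then $\F\equiv\F'$, with the same exponents.
\end{proposition}

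\begin{proof}
Let $h$ witness $\Id(\F)\preceq\Id(\F')$, and put $g(a)=h(a)-h(0)$. For $f\in\F'^{(k)}$, the operation
\[
f^\circ(x_1,\dots,x_k,y)=f(x_1-y,\dots,x_k-y)+y
\]
lies in $\Id(\F')$. With $t=(f^\circ)^h\in\F$, we have
\[
f(g(a_1),\dots,g(a_k))=f^\circ(h(a_1),\dots,h(a_k),h(0))-h(0)=g(t(a_1,\dots,a_k,0)).
\]
So $f$ preserves $g(G)$, and $f^g\in\F$. In particular $g(G)$ is a subgroup, so it contains all differences $h(a)-h(b)=g(a)-g(b)$. Hence $f^g$ determines $(f^\circ)^h$. This in turn determines $f^\circ$, since $s\mapsto s^h$ is bijective, and so it determines $f=f^\circ(\cdot,\dots,\cdot,0)$.

Thus $f\mapsto f^g$ is an injection $\F'^{(k)}\to\F^{(k)}$. By symmetry there is also an injection in the other direction. The sets are finite, so both injections are onto.
\end{proof}

If $\F$ has constants, let $\F_0$ consist of its operations with $f(0,\dots,0)=0$. This is a pointed group domain with $\Id(\F_0)=\Id(\F)$. For $f\in\F^{(k)}$ and $\bar a\in G^k$, it contains the operation
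\[
D_{\bar a}f(x_1,\dots,x_k)=f(x_1+a_1,\dots,x_k+a_k)-f(\bar a).
\]

\begin{proposition}\label{constants}
If $\F$ is a finite group domain with constants, then $\Logm(\F)=\Logm(\F_0)$.
\end{proposition}

\begin{proof}
Appending a coordinate with value $0$ is a simulation from $\F_0$ to $\F$, since that coordinate forces any witness to fix $0$.

In the other direction, fix $x_0\in X$ and put $\Phi(z)(x)=z(x)-z(x_0)$. If $z=f(z_1,\dots,z_k)$, then $\Phi(z)=D_{\bar a}f(\Phi(z_1),\dots,\Phi(z_k))$, where $a_i=z_i(x_0)$. Conversely, $z$ and $\Phi(z)$ generate each other over $\F$. So a dependency among the images over $\F_0$ gives a dependency among the originals over $\F$. Apply Proposition~\ref{sim}.
\end{proof}

\begin{theorem}\label{group}
Let $\F$ and $\F'$ be finite group domains, each of which is pointed or has constants. Then
\[
\Logm(\F)=\Logm(\F')\quad\Leftrightarrow\quad\Id(\F)\equiv\Id(\F').
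\]
If both are pointed, these conditions are equivalent to $\F\equiv\F'$. If both have constants, they are equivalent to $\Log(\F)=\Log(\F')$.
\end{theorem}

\begin{proof}
Left to right is Theorem~\ref{main}. For the converse, Proposition~\ref{constants} lets us assume that both domains are pointed. Then Proposition~\ref{pointed} gives $\F\equiv\F'$, and Proposition~\ref{easy} gives equal logics. This also proves the statement about pointed domains. Finally, $\Kv(d)\leftrightarrow\Kf(\emptyset,d)$ is valid in every domain with constants, so there $\Logm$ determines $\Log$.
\end{proof}

Table~\ref{tab} collects the classifications. The bound on the exponent makes them effective.

\begin{table}[ht]
\centering
\caption{When two finite function domains of the same kind have the same logic}\label{tab}
\begin{tabular}{lll}
\toprule
Kind of domain & Logic & Exact criterion\\
\midrule
Idempotent Taylor & $\Logm$ & $\F\equiv\F'$\\
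Idempotent Taylor, subdirectly irreducible & $\Log$ & $\F\cong\F'$\\
Pointed group domain & $\Logm$ & $\F\equiv\F'$\\
Group domain with constants & $\Log$ & $\Id(\F)\equiv\Id(\F')$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
For two finite domains that satisfy the hypotheses of Theorem~\ref{idem} or of Theorem~\ref{group}, and are given by the tables of finitely many generators, it is decidable whether $\Logm(\F)=\Logm(\F')$.
\end{corollary}

\begin{proof}
First replace a group domain $\F$ with constants by $\F_0$. We have the chain rule
\[
D_{\bar a}\bigl(f(g_1,\dots,g_k)\bigr)=\bigl(D_{(g_1(\bar a),\dots,g_k(\bar a))}f\bigr)(D_{\bar a}g_1,\dots,D_{\bar a}g_k).
\]
Moreover $D_{\bar a}$ fixes projections, and $D_{\bar 0}f=f$ for $f\in\F_0$. So $\F_0$ is generated by the finitely many $D_{\bar a}f$ with $f$ a generator of $\F$.

It remains to test $\F\preceq\F'$ and its converse with the exponents of Theorem~\ref{main}. For each of the finitely many injections $h$, check that the generators of $\F'$ preserve $h(G)$ and that the induced operations generate $\F$. The latter needs finitely many membership tests. Membership of a $k$-ary operation in a finitely generated clone is decided by closing the projections under the generators inside the finite set $G^{G^k}$.
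\end{proof}

The classification also has a consequence that does not mention logic. For a group $G$, let $\mathbf W(G)$ be its domain of word maps.

\begin{corollary}\label{lattices}
Let $G$ and $H$ be nontrivial finite groups such that $G^n$ and $H^n$ have isomorphic subgroup lattices for every $n$. Then $\mathbf W(G)\equiv\mathbf W(H)$. If $G$ has a unique minimal normal subgroup, then $\mathbf W(G)\cong\mathbf W(H)$.
\end{corollary}

\begin{proof}
A finite group is cyclic exactly when its subgroup lattice is distributive \cite{Ore}. So a lattice isomorphism $\lambda$ matches the cyclic subgroups of $G^n$ with those of $H^n$. Sending $z$ to a generator of $\lambda(\gen z)$ is a simulation, because $\lambda$ preserves joins and inclusion. The same holds for $\lambda^{-1}$. Proposition~\ref{sim} and Theorem~\ref{group} give the first statement.

The number of cyclic subgroups of $G^n$ lies between $|G|^{n-1}$ and $|G|^n$, and likewise for $H$. Letting $n$ grow gives $|G|=|H|$. A unique minimal normal subgroup makes $\mathbf W(G)$ subdirectly irreducible, so Proposition~\ref{si} applies.
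\end{proof}

\section{Non-Taylor and Infinite Function Domains}

We now show that Theorem~\ref{main} needs both of its assumptions. Without a Taylor operation, uniform separation can fail: a simulation may store the information about each column in coordinates reserved for it. This can hide what an operation does when two of its arguments coincide.

Let $G=\{0,1,\alpha,\beta,\rho\}$, $\Delta_1=\{0,1,\alpha\}$ and $\Delta_2=\{\alpha\}$. For $i=1,2$, let $\F_i$ be generated by the idempotent operations
\[
g(x,y)=\begin{cases}1&\text{if }x=0,\ y=\rho,\\ x&\text{otherwise,}\end{cases}
\qquad
f_i(x,y,z)=\begin{cases}1&\text{if }x=0,\ y\in\Delta_i,\ z=\rho,\\ x&\text{otherwise.}\end{cases}
\]

\begin{proposition}
$\Logm(\F_1)=\Logm(\F_2)$, but $\F_1$ and $\F_2$ are not isomorphic as abstract clones. In particular $\F_1\not\equiv\F_2$.
\end{proposition}

\begin{proof}
The generators only ever change a first argument $0$ into $1$, and their conditions on the other arguments do not distinguish $0$ from $1$. By induction, the operations of $\F_i$ are exactly those of the following form. They return a fixed argument, except that $0$ becomes $1$ when one of a fixed set of \emph{tests} succeeds. A test is either ``$v=\rho$'' or ``$u\in\Delta_i$ and $v=\rho$'', where $u$ and $v$ are arguments.

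Let $\{i,j\}=\{1,2\}$ and let $X$ be finite and nonempty. We build a simulation from $\F_i$ to $\F_j$. The \emph{shape} of $z\in G^X$ is the result of replacing each $1$ by $0$. Let $\nu=\alpha$ if $i=1$, and $\nu=\beta$ if $i=2$. The coordinates of $\Phi(z)$ are the pairs $(\sigma,*)$ and $(\sigma,x)$, for shapes $\sigma$ and $x\in X$:
\[
\Phi(z)(\sigma,*)=\begin{cases}\alpha&\text{if $z$ has shape $\sigma$},\\ \beta&\text{otherwise,}\end{cases}
\]
\[
\Phi(z)(\sigma,x)=\begin{cases}\nu&\text{if $z(x)\in\{0,1\}$ and $z$ does not have shape $\sigma$},\\ z(x)&\text{otherwise.}\end{cases}
\]
Let $z$ have shape $\sigma$, and put $N=\{x\mid\sigma(x)=0\}$. In a derivation of $z$ from $Z$, or of $\Phi(z)$ from $\Phi(Z)$, the returned argument must come from some $y\in Z$ of shape $\sigma$. Outside $N$, $y$ and $z$ agree and no test changes anything. The same holds for $\Phi(y)$ and $\Phi(z)$ outside $\{\sigma\}\times N$, and on that set they copy $y$ and $z$. It therefore suffices to compare tests on $N$ with tests on $\{\sigma\}\times N$.

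A member of $Z$ of shape $\sigma$ has only the values $0$ and $1$ there, on both sides. So a test involving it either always fails or reduces to a test ``$v=\rho$'' on a member of another shape. For $u\in Z$ of another shape and $x\in N$, we have
\[
u(x)=\rho\Leftrightarrow\Phi(u)(\sigma,x)=\rho,\qquad u(x)\in\Delta_i\Leftrightarrow\Phi(u)(\sigma,x)\in\Delta_j.
\]
Thus the same changes are available on both sides, and $\Phi$ is a simulation. By Proposition~\ref{sim}, the logics agree.

The operation $f_2$ differs from the first projection and satisfies
\[
t(x,x,z)=t(x,y,x)=t(x,y,y)=x.
\]
Suppose $t\in\F_1$ satisfies these identities. By the last one, its returned argument is the first. Any test of $\F_1$ that succeeds on a triple starting with $0$ also succeeds on $(0,0,\rho)$ or on $(0,\rho,0)$. But $t$ has value $0$ on both. So $t$ is the first projection, and the clones are not isomorphic.
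\end{proof}

On infinite sets, even group domains can have no validities beyond the base system. We use two results of \cite{Ding}: the system $\LKVF$ is sound for every function domain, and each $\LKVF$-consistent formula is satisfiable over his intermediate domain.

For an infinite set $\Pi$ of primes, let $G_\Pi=\bigoplus_{p\in\Pi}\mathbb Z/p\mathbb Z$. Let $\F_\Pi$ consist of the functions $n_1x_1+\dots+n_kx_k$ with $k\geq0$ and integer coefficients.

\begin{proposition}
For every infinite set $\Pi$ of primes, $\Log(\F_\Pi)$ is the set of theorems of $\LKVF$. If $\Pi$ and $\Pi'$ are disjoint, then $\Id(\F_\Pi)\not\equiv\Id(\F_{\Pi'})$.
\end{proposition}

\begin{proof}
Let $\psi$ be consistent, and take a model $\mathcal M$ of it over some domain. Let $D$ be the finite set of variables of $\psi$. Call $E\subseteq D$ \emph{closed} if it contains every $d\in D$ for which $\Kf(E,d)$ holds in $\mathcal M$. For $C\subseteq D$ and $d\in D$, the atom $\Kf(C,d)$ holds exactly when every closed set including $C$ contains $d$. The set $E_0$ of those $d\in D$ for which $\Kv(d)$ holds is closed.

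For the closed sets $E$, choose elements $g_E\in G_\Pi$ of distinct prime orders. In $G_\Pi^2$, put $\gamma_{E_0}=(g_{E_0},0)$, put $\gamma_E=(g_E,g_E)$ for $E\neq E_0$, and define
\[
\tilde d=\sum_{E\text{ closed},\ d\notin E}\gamma_E .
\]
Then $\tilde d$ is constant exactly when $d\in E_0$. By the Chinese remainder theorem, the $\tilde c$ with $c\in C$ generate the direct sum of the groups $\gen{\gamma_E}$ with $C\not\subseteq E$. This subgroup contains $\tilde d$ exactly when every closed set including $C$ contains $d$. So these columns reproduce all $\Kv$- and $\Kf$-atoms over $D$. As in Proposition~\ref{sim}, two copies of each world of $\mathcal M$ now give a model of $\psi$ over $\F_\Pi$.

Under $\Id(\F_\Pi)$, two distinct points generate a coset of a nontrivial cyclic group, whose size is a product of primes in $\Pi$. In a finite power of $G_{\Pi'}$, the corresponding size is a product of primes in $\Pi'$. So $\Id(\F_\Pi)\not\preceq\Id(\F_{\Pi'})$.
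\end{proof}

This also bears on Ding's question about the number of values needed for completeness. With countably many variables, his intermediate domain uses continuum many values. As far as validities are concerned, countably many suffice. His construction also satisfies infinite consistent sets, which we do not claim for $\F_\Pi$.

\section{Discussion and Future Work}

A function domain was meant to represent an agent's prior knowledge of which relationships are possible. For a finite Taylor domain, much of this prior knowledge is visible in the laws of $\Kf$, although no formula names a function. Among finite domains, those laws settle whether the agent accepts a majority operation, a semilattice operation, or idempotent operations satisfying any other given identities. Infinite domains can behave very differently: one with only linear functions can have the weakest logic possible.

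Theorem~\ref{main} is a necessary condition for all finite Taylor domains, and we have shown it sufficient only in the classes of Sections~4 and~5. It is not sufficient in general. On $\{0,1\}$, the domain generated by conjunction and the domain generated by conjunction and the constant $0$ have the same idempotent part, but only the first validates $\lnot\Kf(\emptyset,d)$. On the other hand, Proposition~\ref{constants} shows that some non-idempotent structure is invisible without $\Kv$. It remains to describe exactly which part is visible in an arbitrary finite Taylor domain.

We also leave open what $\Kv$ adds when an idempotent domain is not subdirectly irreducible, and whether the last conclusion of Corollary~\ref{lattices} holds for all finite groups.

Finally, our proof applies the Hales--Jewett theorem twice, so the bound it gives on the size of a formula separating two domains is enormous. The example in the introduction needs only four variables. It would be interesting to know how many variables are needed in general, as a function of the number of values and the arities of the generators.

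\end{document}
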